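# On the Consistency of Average Embeddings: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendada, Salha-Galvan, Hennequin, Bouabça, and Cazenave derived a normal approximation for the similarities between random item embeddings and the average of $k$ of them. From it, they obtained an integral formula for the expected share of the averaged items among the $k$ nearest neighbors of the average. This paper gives a simpler proof of both results. The first follows from one variance rule applied to one coordinate. The second follows from conditioning on the score of one item, without any theory of order statistics. The formula treats scores as independent, which the original proof justifies by an incorrect covariance claim. As a complement, we prove that it is nevertheless asymptotically exact for the actual embeddings when the catalog size is at most a constant multiple of $k$.

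## 1 Introduction

Recommender systems often represent a user or a playlist by an average of item embeddings. Bendada et al. [1] asked whether such an average stays close to the items that it summarizes. For embeddings with independent and identically distributed (i.i.d.) entries, they answered in two steps. Their Proposition 1 compares one averaged item with one outside item. Their Proposition 2 builds on it to express an expected precision score, $\text{Consistency}_k(\mathcal X)$, as a sum of integrals.

Both steps can be shortened considerably. This paper makes three contributions:

- Firstly, we prove Proposition 1 by treating each similarity directly as a sum of i.i.d. scalars. This removes the two preliminary covariance identities of [1], its three expansions by Bienaymé's identity, and the need to add correlated normal approximations.
- Secondly, we prove Proposition 2 by asking whether one given item is retrieved. This removes the distribution of the precision, the summation by parts, the comparison of two ranked lists, and the two quoted formulas for order statistics.
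- Lastly, we examine the independence of scores on which Proposition 2 rests, and justify it asymptotically. This goes beyond [1] and is not needed for the two proofs.

Section 2 defines the score and reviews earlier work. Section 3 states the two results, Section 4 discusses independence, and Section 5 concludes.

## 2 Problem Formulation and Evaluation

### 2.1 Preliminaries

A catalog $\mathcal X$ consists of $N$ items with embeddings $X_1,\dots,X_N\in\mathbb R^d$. A collection $\mathcal U$ of $k$ items has average embedding $\mu_{\mathcal U}$. Its members are called *insiders*, and the other items *outsiders*. The *score* of item $i$ is the inner product $s_i=X_i^\intercal\mu_{\mathcal U}$. We write $\mathcal X_k(\mu_{\mathcal U})$ for the $k$ items of highest score, with ties broken uniformly at random. The standard normal distribution function is $\Phi(x)=\frac12(1+\operatorname{erf}(x/\sqrt2))$.

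### 2.2 Related Work

Propositions 1 and 2 are due to Bendada et al. [1], and we know of no other proof of them in full generality. Close questions arise in vector symbolic architectures. Gallant and Okaywe [4] compared an insider with an outsider for $\pm1$ entries, and Schlegel et al. [5] measured the retrieval of $k$ superposed vectors by simulation.

The closest method is that of Frady, Kleyko, and Sommer [3, Eqs. (10)–(11)]. They write a score as a sum over coordinates, and they condition on the correct item's score to find the probability that it ranks first. We use both ideas. We add a short variance computation that covers non-centered entries and the difference of two dependent scores, and a reduction of the top-$k$ formula to one item. The binomial count in that reduction is the textbook one behind the laws of order statistics [2]. Appendix C replaces a rank cutoff by a fixed threshold, a standard device for sample quantiles.

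### 2.3 Problem Evaluation

The score introduced in [1] is
$$
\text{Consistency}_k(\mathcal X)=\mathbb E\big[\text{Precision}_k(\mathcal U)\big],
\qquad
\text{Precision}_k(\mathcal U)=\frac{|\mathcal X_k(\mu_{\mathcal U})\cap\mathcal U|}{k},
\tag{1}
$$
where $\mathcal U$ is a uniformly drawn collection of $k$ items. When embeddings are random, the expectation covers them as well.

## 3 A Direct Analysis of $\text{Consistency}_k(\mathcal X)$

This section states the two results. Their complete proofs are in Appendices A and B.

### 3.1 Setting and Assumptions

As in [1], the $Nd$ entries of the embeddings are i.i.d., with mean $\mu$, variance $\sigma^2>0$, skewness $\gamma$, and finite kurtosis $\kappa$. Their third and fourth central moments are thus $\gamma\sigma^3$ and $\kappa\sigma^4$. We take $2\le k\le N$ and assume, by symmetry, that the insiders are items $1,\dots,k$. We set $s_{\text{in}}=s_1$ and, when $k<N$, $s_{\text{out}}=s_{k+1}$ and $s_{\text{diff}}=s_{\text{in}}-s_{\text{out}}$.

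### 3.2 Main Results and Interpretations

**Proposition 1.** *The means and variances of $s_{\text{in}}$, $s_{\text{out}}$, and $s_{\text{diff}}$ are*
$$
\begin{aligned}
\mu_{\text{in}}&=d\Big(\mu^2+\frac{\sigma^2}{k}\Big), &
\sigma_{\text{in}}^2&=\frac{d}{k^2}\Big((\kappa+k-2)\sigma^4+2(k+1)\gamma\mu\sigma^3+k(k+3)\mu^2\sigma^2\Big),\\
\mu_{\text{out}}&=d\mu^2, &
\sigma_{\text{out}}^2&=\frac{d}{k}\Big(\sigma^4+(k+1)\mu^2\sigma^2\Big),\\
\mu_{\text{diff}}&=\frac{d\sigma^2}{k}, &
\sigma_{\text{diff}}^2&=\frac{d}{k^2}\Big((2(k-1)+\kappa)\sigma^4+2k\gamma\mu\sigma^3+2k^2\mu^2\sigma^2\Big).
\end{aligned}
$$
*For fixed $k$, each of the three variables, once standardized, converges in distribution to $\mathcal N(0,1)$ as $d\to\infty$. Under this normal approximation,*
$$
\mathbb P(s_{\text{in}}>s_{\text{out}})=\frac12\left(1+\operatorname{erf}\sqrt{\frac{d\sigma^2}{2\big((2(k-1)+\kappa)\sigma^2+2k\gamma\mu\sigma+2k^2\mu^2\big)}}\right).
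\tag{2}
$$

The convergence is described as convergence in probability in [1]. Convergence in distribution is what the central limit theorem provides, there as here. The coefficient $2(k+1)$ in $\sigma_{\text{in}}^2$ is misprinted as $4$ in the last line of [1, Appendix A.2], whose preceding line agrees with our value.

Now let $\mu=0$, so that
$$
\mu_{\text{in}}=\frac{d\sigma^2}{k},\qquad
\sigma_{\text{in}}=\frac{\sigma^2\sqrt{d(\kappa+k-2)}}{k},\qquad
\mu_{\text{out}}=0,\qquad
\sigma_{\text{out}}=\sigma^2\sqrt{\frac dk}.
$$
The approximation in which [1, Appendix B] computes the score takes $s_1,\dots,s_N$ to be independent, with law $\mathcal N(\mu_{\text{in}},\sigma_{\text{in}}^2)$ for insiders and $\mathcal N(0,\sigma_{\text{out}}^2)$ for outsiders. We call it the *normal model*. Let $f$ be the density of the insider law, and denote the two upper tails by
$$
p(x)=\Phi\Big(\frac{\mu_{\text{in}}-x}{\sigma_{\text{in}}}\Big),\qquad
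q(x)=\Phi\Big(-\frac{x}{\sigma_{\text{out}}}\Big).
$$

**Proposition 2.** *In the normal model, for all $d\ge1$ and $2\le k\le N$,*
$$
\text{Consistency}_k(\mathcal X)=\frac1k\sum_{i=1}^k\int_{-\infty}^{\infty}f_{\text{in},(i)}(x)\,F_{\text{out},(k-i+1)}(x)\,\mathrm dx,
\tag{3}
$$
*where*
$$
\begin{aligned}
f_{\text{in},(i)}(x)&=k\binom{k-1}{i-1}p(x)^{i-1}\big(1-p(x)\big)^{k-i}f(x),\\
F_{\text{out},(k-i+1)}(x)&=\sum_{j=0}^{\min(k-i,\,N-k)}\binom{N-k}{j}q(x)^j\big(1-q(x)\big)^{N-k-j}.
\end{aligned}
$$

These are the functions of [1]: the density of the $i$-th highest insider score and the distribution function of the $(k-i+1)$-th highest outsider score. Our proof does not use this interpretation, and it also covers $N<2k$, where that outsider may not exist. The expressions above correct three misprints in [1, Appendix B]: the sign inside $\operatorname{erf}$, the definition of the normal density $\phi$, and a missing factor $2^{-(N-k)}$.

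## 4 From the Normal Model to Actual Embeddings

Throughout this section, $\mu=0$.

### 4.1 The Role of Independence

In [1], the independence of insider scores is deduced from the claim that their covariance vanishes. In fact, for $i\ne j$,
$$
\operatorname{Cov}(s_i,s_j)=
\begin{cases}
d\sigma^4/k^2&\text{if } i,j\le k,\\
0&\text{otherwise.}
\end{cases}
\tag{4}
$$
To see this, write $ks_i=\sum_{l\le k}X_i^\intercal X_l$. Inner products with different unordered index pairs are uncorrelated, because either they are independent or some centered vector occurs exactly once in their product. The sums $ks_i$ and $ks_j$ share a term only when $i,j\le k$. That term is $X_i^\intercal X_j$, whose variance is $d\sigma^4$.

Independence must therefore be part of the approximation, and Equation (3) can fail without it. Take uniform $\pm1$ entries, $k=2$, and $N=3$. For normal scores, the precision is almost surely $1$ if $s_3<\min(s_1,s_2)$ and $\frac12$ otherwise. The normal model gives a consistency of $\frac12+\frac12\mathbb E[p(s_3)^2]$. Jointly normal scores with covariances (4) satisfy $s_1=s_2$, and give the strictly larger value $\frac12+\frac12\mathbb E[p(s_3)]$.

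Our proof also handles jointly normal scores with covariances (4) when $\kappa+k>3$, which excludes only $(\kappa,k)=(1,2)$. Such scores arise by adding one independent variable $G\sim\mathcal N(0,d\sigma^4/k^2)$ to all insider scores of a normal model with insider variance $\sigma_{\text{in}}^2-d\sigma^4/k^2>0$. Given $G$, Appendix B applies. The consistency is thus the expectation over $G$ of (3), evaluated with this reduced variance and with insider mean $\mu_{\text{in}}+G$.

### 4.2 Results and Discussion

The next result, proved in Appendix C, concerns the actual scores, which are in general neither normal nor independent.

**Proposition 3.** *Fix $L\ge1$ and a law for the entries as in Section 3.1, with $\mu=0$. As $d\to\infty$, the difference between the actual value of $\text{Consistency}_k(\mathcal X)$ and the right-hand side of (3) tends to $0$, uniformly over $2\le k\le N\le Lk$.*

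The proof also identifies the limit. If $\sqrt{d/k}\to\theta<\infty$ and $(N-k)/k\to r>0$, both quantities tend to $\Phi(\theta-t)$, where $t$ solves
$$
\Phi(\theta-t)+r\,\Phi(-t)=1.
\tag{5}
$$
The values $d=128$, $k=50$, and $N=1000$ correspond to $\theta=1.6$ and $r=19$. They give $t\approx1.86$ and a consistency near $0.40$, in line with the value reported in [1].

Some restriction on $N$ is necessary. Take uniform $\pm1$ entries, $k=2$, and $N=\lceil e^{0.3d}\rceil$.

- If $X_1$ and $X_2$ agree in $M$ coordinates, then $s_1=s_2=M$. This is the highest possible score, and each outsider attains it with conditional probability $2^{-M}$. Since $\mathbb P(M\ge0.45d)\to1$ and $N2^{-0.45d}\to0$, the actual consistency tends to $1$.
- In the normal model, both insider scores are below $0.52d$ with probability tending to $1$. Each outsider independently exceeds this level with probability $e^{-0.2704d+o(d)}$, so at least two do with probability tending to $1$. Hence (3) tends to $0$.

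## 5 Conclusion

The two results of Bendada et al. reduce to a computation on one coordinate and a conditioning on one item. Their formula is exact in the normal model, and asymptotically exact for actual embeddings when $N/k$ is bounded. We have not determined how fast $N/k$ may grow before this approximation fails.

## Appendix

Appendices A and B prove the two results of [1]. The only outside result they use is the classical central limit theorem: a standardized sum of i.i.d. variables of finite positive variance converges in distribution to $\mathcal N(0,1)$. Appendix C proves the additional result of Section 4.

## A Proof of Proposition 1

If $w$ is centered and independent of the pair $(F,H)$, and all three are square integrable, then $wH$ is centered and uncorrelated with $F$. Hence
$$
\operatorname{Var}(F+wH)=\operatorname{Var}(F)+\mathbb E[w^2]\,\mathbb E[H^2].
\tag{6}
$$

Write the first coordinates of $X_1$, $X_{k+1}$, and $X_2+\dots+X_k$ as $\mu+a$, $\mu+b$, and $(k-1)\mu+c$. The variables $a,b,c$ are independent and centered, with variances $\sigma^2$, $\sigma^2$, and $(k-1)\sigma^2$. The first coordinate of $k\mu_{\mathcal U}$ is $T=k\mu+a+c$. We have
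$$
\mathbb E[T^2]=k\sigma^2+k^2\mu^2,\qquad
v(t):=\operatorname{Var}(a^2+ta)=(\kappa-1)\sigma^4+2t\gamma\sigma^3+t^2\sigma^2.
$$

Each of $ks_{\text{in}}$, $ks_{\text{out}}$, and $ks_{\text{diff}}$ is a sum of $d$ i.i.d. terms, one per coordinate. The table lists these terms. Their variances follow from (6), used first with $w=b$ and then with $w=c$ wherever these letters appear.

| Sum | Term | Mean | Variance |
|---|---|---|---|
| $ks_{\text{in}}$ | $(\mu+a)T=k\mu^2+a^2+(k+1)\mu a+c(\mu+a)$ | $k\mu^2+\sigma^2$ | $v((k+1)\mu)+(k-1)\sigma^2(\mu^2+\sigma^2)$ |
| $ks_{\text{out}}$ | $(\mu+b)T=\mu T+bT$ | $k\mu^2$ | $k\mu^2\sigma^2+\sigma^2\mathbb E[T^2]$ |
| $ks_{\text{diff}}$ | $(a-b)T=a^2+k\mu a+ca-bT$ | $\sigma^2$ | $v(k\mu)+(k-1)\sigma^4+\sigma^2\mathbb E[T^2]$ |

Multiplying the means by $d/k$ and the variances by $d/k^2$ gives the stated moments. The variances are finite and positive, so the central limit theorem applies to each row. Finally, a variable with law $\mathcal N(\mu_{\text{diff}},\sigma_{\text{diff}}^2)$ is positive with probability $\Phi(\mu_{\text{diff}}/\sigma_{\text{diff}})$, which is (2). ∎

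## B Proof of Proposition 2

All insiders are equally likely to belong to $\mathcal X_k(\mu_{\mathcal U})$. By linearity of expectation, the consistency is the probability that item $1$ does. As ties have probability zero, this is the probability that at most $k-1$ scores exceed $s_1$.

Given $s_1=x$, the numbers of insiders and outsiders with a score above $x$ are independent binomial variables $A_x\sim\text{Bin}(k-1,p(x))$ and $B_x\sim\text{Bin}(N-k,q(x))$. Therefore
$$
\begin{aligned}
\text{Consistency}_k(\mathcal X)
&=\int_{-\infty}^{\infty}f(x)\,\mathbb P(A_x+B_x\le k-1)\,\mathrm dx\\
&=\sum_{i=1}^k\int_{-\infty}^{\infty}
\underbrace{f(x)\,\mathbb P(A_x=i-1)}_{f_{\text{in},(i)}(x)/k}\;
\underbrace{\mathbb P(B_x\le k-i)}_{F_{\text{out},(k-i+1)}(x)}\,\mathrm dx,
\end{aligned}
$$
which is (3). ∎

## C Proof of Proposition 3

### C.1 Preliminaries

We use the following case of the Lindeberg–Feller theorem [6, Proposition 2.27]. Let $W$ be a centered random vector in $\mathbb R^2$ whose law depends on $d$. Suppose that its covariance matrix tends to the identity and that $\mathbb E[\|W\|^2\mathbf 1_{\|W\|>\varepsilon\sqrt d}]\to0$ for every $\varepsilon>0$. Then the sum of $d$ independent copies of $W$, divided by $\sqrt d$, converges in distribution to a standard normal vector.

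Rescale so that $\sigma=1$, and consider any sequence of admissible triples $(d,k,N)$ with $d\to\infty$. Pass to a subsequence along which
$$
(N-k)/k\to r\in[0,L-1],\qquad \theta_d:=\sqrt{d/k}\to\theta\in[0,\infty].
$$
By Proposition 2, it suffices to show that, along this subsequence, the consistency has the same limit for actual scores as in the normal model. If $r=0$, both limits are $1$, because the precision is at least $1-(N-k)/k$. Assume now that $r>0$.

Set $Y_i=s_i/\sigma_{\text{out}}$. In both models, $Y_i$ has mean $\theta_d$ and variance $1+(\kappa-2)/k\le\kappa$ for insiders, and mean $0$ and variance $1$ for outsiders. For a threshold $t$, let $kI$ and $kO$ be the numbers of insiders and outsiders with $Y_i>t$. The set of items above the threshold either contains or is contained in the set of $k$ highest-scoring items. The two sets thus differ by $k|I+O-1|$ items, and
$$
|\text{Precision}_k(\mathcal U)-I|\le|I+O-1|.
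\tag{7}
$$

### C.2 The Case $\theta=\infty$

Take $t=\theta_d/2$. Chebyshev's inequality gives $\mathbb E[1-I]\le4\kappa/\theta_d^2\to0$ and $\mathbb E[O]\le4L/\theta_d^2\to0$. By (7), the consistency tends to $1$ in both models.

### C.3 The Case $\theta<\infty$

Here $k\to\infty$ and $N-k\to\infty$. We claim that each of the pairs $(Y_1-\theta_d,Y_2-\theta_d)$ and $(Y_{k+1},Y_{k+2})$ converges in distribution to a standard normal vector. This is immediate in the normal model.

For actual scores, let $x_l$ be the first coordinate of $X_l$. Each pair is $d^{-1/2}$ times a sum of $d$ independent copies of $W=V+R$, where, for the two indices $i$ concerned,
$$
V_i=\frac{x_i}{\sqrt k}\sum_{l\le k,\ l\ne i}x_l,\qquad
R_i=\mathbf 1_{i\le k}\,\frac{x_i^2-1}{\sqrt k}.
$$
By (4) and the variances above, the covariance matrix of $W$ tends to the identity. Moreover, $\mathbb E[V_i^4]\le\kappa(k\kappa+3k^2)/k^2$ is bounded, and $\mathbb E[R_i^2]\le(\kappa-1)/k\to0$. The event $D=\{\|W\|>\varepsilon\sqrt d\}$ has probability tending to $0$ by Markov's inequality. By the Cauchy–Schwarz inequality,
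$$
\mathbb E\big[\|W\|^2\mathbf 1_D\big]\le2\sqrt{\mathbb E[\|V\|^4]\,\mathbb P(D)}+2\,\mathbb E[\|R\|^2]\to0.
$$
The Lindeberg–Feller theorem proves the claim.

Let $t$ solve (5). It exists because the left-hand side decreases continuously from $1+r$ to $0$. In both models, symmetry and the claim give $\mathbb E[I]\to\Phi(\theta-t)$ and
$$
\mathbb E[I^2]=\frac1k\,\mathbb P(Y_1>t)+\frac{k-1}{k}\,\mathbb P(Y_1>t,\,Y_2>t)\to\Phi(\theta-t)^2.
$$
Hence $I\to\Phi(\theta-t)$ in mean square. The same computation for outsiders gives $O\to r\,\Phi(-t)$ in mean square. By (5), $\mathbb E|I+O-1|\to0$, and by (7), the consistency tends to $\Phi(\theta-t)$ in both models. ∎
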